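\documentclass[12pt]{article}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\bzero}{\mathbf{0}}\newcommand{\bone}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bo}{\mathbf{o}}\newcommand{\bp}{\mathbf{p}}\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
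\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bba}{\mathbf{A}}\newcommand{\bbb}{\mathbf{B}}\newcommand{\bbc}{\mathbf{C}}
\newcommand{\bbd}{\mathbf{D}}\newcommand{\bbg}{\mathbf{G}}\newcommand{\bbh}{\mathbf{H}}
\newcommand{\bbi}{\mathbf{I}}\newcommand{\bbo}{\mathbf{O}}\newcommand{\bbt}{\mathbf{T}}
\newcommand{\bbeta}{{\boldsymbol\beta}}\newcommand{\blambda}{{\boldsymbol\lambda}}
\newcommand{\bpsi}{{\boldsymbol\psi}}\newcommand{\bzeta}{{\boldsymbol\zeta}}
\newcommand{\bphi}{{\boldsymbol\phi}}\newcommand{\brho}{{\boldsymbol\rho}}
\newcommand{\bchi}{{\boldsymbol\chi}}\newcommand{\bnu}{{\boldsymbol\nu}}
\newcommand{\bpi}{{\boldsymbol\pi}}

\begin{document}

\title{The Limits of Primal and Dual Partitioning in\\ Two-Stage Adaptive Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

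\begin{abstract}
Partitioning methods for two-stage adaptive optimization split the uncertainty set, or the dual feasible set of the second stage, into cells and use one affine rule per cell. We bound the gain of these methods on every instance. Given any partition into $K$ cells built from hyperplane or Voronoi splits, on either side, a single affine rule (a) attains the same cost with the same first-stage decision once a symmetric uncertainty set is shrunk by a factor $O(\log^6K)$, and (b) costs at most $O(\log^6 K)$ times as much in the standard covering model, for any uncertainty polytope. The factor is independent of the dimension and the data. In (a) it cannot be reduced below order $\log K$, and for overlapping regions it must be at least of order $K$. The proof shows that some cell always contains a large homothetic copy of a section of low codimension.
\end{abstract}

\section{Introduction}
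\emph{Robust optimization} protects a decision against all realizations of the data in a given uncertainty set. In \emph{adaptive optimization}, part of the decision is postponed until the realization is known. We consider the two-stage problem
\begin{equation}\label{eq:problem}
\min_{\bx\in X}\ \max_{\bu\in U}\ \min_{\by\geq\bzero:\ \bba\bx+\bbb\by+\bbc\bu\geq\bc}\ \ba^T\bx+\bb^T\by,
\end{equation}
where $\bbb\in\real^{r\times m}$, $\bbc\in\real^{r\times l}$, and $U=\{\bu\in\real^l:\bbd\bu\leq\bd,\ \bu\geq\bzero\}$ is a nonempty polytope. The set $X$ is arbitrary and may include integrality constraints. We do not assume relatively complete recourse. Our only assumption holds whenever \eqref{eq:problem} has a finite value.

\begin{assumption}[Dual feasibility]\label{ass:dual}
The set $W=\{\bw\in\real^r:\bbb^T\bw\leq\bb,\ \bw\geq\bzero\}$ is nonempty.
\end{assumption}

Problem \eqref{eq:problem} is NP-hard, and its standard tractable approximation restricts $\by$ to be affine in $\bu$ \citep{BenTal2004}. Affine rules are exact for all right-hand sides only in simplicial cases \citep{Leclere2026}, and they can lose a factor close to $\sqrt l$ \citep{BertsimasGoyal2012}. A common remedy is to partition. \citet{Postek2016} split $U$ repeatedly by hyperplanes, and \citet{BertsimasDunning2016} split it by nested Voronoi diagrams, in a method known as AMIO. Each cell then receives its own affine rule.

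\citet{BertsimasShtern2018} moved the partition to the dual side. They build on the formulation of \citet{BertsimasDeRuiter2016}, in which $W$ plays the role of the uncertainty set. Their \emph{Dual Basis Cuts} (DBC) algorithm splits $W$ along the boundaries of optimal bases, and it supplies the exact feasibility oracle that the column-and-constraint generation method of \citet{Zeng2013} needs. In their experiments DBC outperformed AMIO, yet it was the bottleneck on the largest instance: an optimal decision was found in 375 seconds and verified in 12{,}443 seconds. Their bound on the size of the partition is doubly exponential. This raises the question of how much a partition of moderate size can gain over one affine rule, when we are free to choose both the side and the splits.

Little is known about this question. Optimizing even two pieces is NP-hard \citep{BertsimasCaramanis2010}. Convergence results rely on cells of small diameter, whose number is exponential in the dimension (see, e.g., \citealp{Rezaei2026}). \citet{BenTal2020} obtain polynomial improvements over affine rules using exponentially many pieces, and they point out the lack of guarantees for adaptive partitioning. The closest result to ours is due to \citet{ElHousni2018}. They construct instances with uncertain constraint coefficients on which polynomially many \emph{static} pieces do not significantly improve on one. Lower bounds for general branch-and-bound trees in integer optimization \citep{Dey2023} also concern specially constructed instances.

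In this paper, we answer the question for \emph{every} instance of \eqref{eq:problem}, up to the power of a logarithm. We show the following.
\begin{enumerate}
\item A primal or dual partition into $K$ cells, built from hyperplane or Voronoi splits, gains at most a factor $O(\log^6K)$ over one affine rule. The gain is measured by the size of the uncertainty set when $U$ is symmetric, and by the cost in the covering model. For symmetric $U$, splitting both sides in any order gains at most $O(\log^{12}K)$.
\item Consequently, whenever affine rules lose a factor $g$, AMIO, DBC and every other one-sided method of this kind need $\exp(\Omega(g^{1/6}))$ cells to recover the loss, regardless of how the splits are selected.
\item A gain of $\log_2K$ is attained on each side, while $K$ \emph{overlapping} regions can gain $K/2$. The limitation is therefore due to the partition, and not to the number of rules.
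\end{enumerate}

The main tool is a geometric theorem: one of the $K$ cells contains a copy, scaled by $\Omega(1/\log^4K)$, of a section of codimension $O(\log^2K)$ through any prescribed interior point. For the same class of partitions, \citet{Akopyan2012}, following \citet{Kadets2005}, proved that some cell contains a copy of the whole body scaled by $1/K$. That ratio is sharp for parallel slabs. Our theorem shows that giving up a few dimensions improves it exponentially. Inradii modulo finite codimension were studied for coverings of infinite-dimensional balls by \citet{Raja2022}.

{\noindent\bf Paper structure:}
In Section~\ref{sec:partition}, we define the partitions and the certificates they provide. In Section~\ref{sec:main}, we state the main theorem, develop its two geometric components, and prove it. In Section~\ref{sec:examples}, we give examples that apply the theorem and show its limits. One probabilistic lemma is proved in Appendix~\ref{appx}.

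{\noindent\bf Notations:}
Vectors and matrices are written in boldface, $\bone$ is the all-ones vector, and $\bone_i$ is the $i$th unit vector. Inequalities and absolute values of vectors are taken componentwise. Interiors and codimensions are relative to the affine hull of the polytope in question. We write $\mathcal A$ for the space of affine functions on the affine hull of $U$, and $\mathcal A_+$ for the cone of those that are nonnegative on $U$. Throughout, $K\geq2$ is an integer, and
\[
L=\ln(8K),\qquad \Lambda=(10L)^6 .
\]
We have not tried to optimize constants.

\section{Primal and Dual Partitioning}\label{sec:partition}
In this section, we place the partitioning methods in a common framework and recall the duality theory of affine rules. We fix a first-stage decision $\bx$ and a cost bound $\tau\in\real$, and define
\[
\bpsi(\bu)=\begin{pmatrix}\tau-\ba^T\bx\\ \bba\bx+\bbc\bu-\bc\end{pmatrix},\qquad
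\bar\bbb=\begin{pmatrix}-\bb^T\\ \bbb\end{pmatrix}.
\]
We say that $\by$ \emph{serves} $\bu$ if $\by\geq\bzero$ and $\bpsi(\bu)+\bar\bbb\by\geq\bzero$. That is, $\by$ is a feasible second-stage decision and the total cost is at most $\tau$. An \emph{affine rule on} a set $U'$ is an affine map $\by(\cdot)$ such that $\by(\bu)$ serves $\bu$ for all $\bu\in U'$.

\subsection{Partition Trees}
A \emph{partition tree} of a polyhedron $P$ is a finite rooted tree in which each node $p$ other than the root carries an affine function $f_p$. The cell of the root is $P$. The cell of any other node $p$ consists of the points of its parent's cell at which $f_p\geq f_{p'}$ for all siblings $p'$ of $p$. The cells of the leaves cover $P$. These are the hierarchical affine partitions of \citet{Akopyan2012}. A node with two children is a hyperplane split, and the functions $f_p(\bu)=2\bs_p^T\bu-\norm{\bs_p}_2^2$ give the Voronoi split with sites $\bs_p$. We place no restriction on the depth or on the number of children.

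We consider partition trees of $U\times W$ in which the functions of each group of siblings depend only on $\bu$ or only on $\bw$. The cell of a leaf $k$ is then a product $U_k\times W_k$. The tree is \emph{primal} if all splits are in $\bu$, \emph{dual} if all are in $\bw$, and \emph{mixed} otherwise. A child whose cell is covered by the cells of its siblings can be deleted, together with its descendants, without changing any other cell. We therefore assume that no cell of such a tree is empty.

The tree \emph{certifies} $(\bx,\tau)$ if for each leaf $k$ there is a finite decomposition
\begin{equation}\label{eq:cert}
\bpsi=\sum_t\alpha_t\,\bbeta_t,\qquad \alpha_t\in\mathcal A,\quad \alpha_t\geq0\text{ on }U_k,\quad \bbeta_t^T(1,\bw)\geq0\text{ on }W_k .
\end{equation}
This is the certificate behind the reformulation-linearization technique \citep{Sherali1992}. Both kinds of affine rules provide it. An affine rule $\by(\cdot)$ on $U_k$ gives
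\[
\bpsi(\bu)^T(1,\bw)=\big(\bpsi(\bu)+\bar\bbb\by(\bu)\big)^T(1,\bw)+\by(\bu)^T(\bb-\bbb^T\bw).
\]
A dual affine rule on $W_k$ is an affine map $\blambda(\cdot)$ such that $\blambda(\bw)$ and the two bracketed terms below are nonnegative on $W_k$. It gives
\begin{align*}
\bpsi(\bu)^T(1,\bw)={}&\big[\tau-\ba^T\bx-(\bc-\bba\bx)^T\bw-\bd^T\blambda(\bw)\big]\\
&+\bu^T\big[\bbc^T\bw+\bbd^T\blambda(\bw)\big]+(\bd-\bbd\bu)^T\blambda(\bw).
\end{align*}

Thus the methods of \citet{Postek2016} and \citet{BertsimasDunning2016} produce primal trees that certify their upper bounds. A step of DBC is a chain of hyperplane splits of one cell of $W$, except that the last cell of the chain is enlarged to a whole basis region. A rule that is valid on the enlarged cell is valid on the original one. Hence a run of DBC that verifies $\bx$ with $K$ partition elements yields a certifying dual tree with at most $K$ leaves.

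\subsection{Duality for Affine Rules}
Let $\mathcal P$ be the set of $\bp\in\mathcal A^{r+1}$ for which some $\by\in\mathcal A_+^m$ satisfies $\bp+\bar\bbb\by\in\mathcal A_+^{r+1}$. An affine rule on $U$ exists exactly when $\bpsi\in\mathcal P$. Every linear functional on $\mathcal A^{r+1}$ corresponds to a linear map $\xi:\mathcal A\to\real^{r+1}$ through
\[
\langle\xi,\alpha\,\bbeta\rangle=\bbeta^T\xi(\alpha),\qquad \alpha\in\mathcal A,\ \bbeta\in\real^{r+1}.
\]
Let $\hat W$ and $\hat W_k$ be the closed cones generated by $\{1\}\times W$ and $\{1\}\times W_k$. Since $W$ and $W_k$ are nonempty polyhedra, these cones are obtained by homogenizing their inequalities. In particular, $\hat W=\{\hat\bw\geq\bzero:\bar\bbb^T\hat\bw\leq\bzero\}$. The next lemma is a form of a known duality \citep{Ardestani2021,Leclere2026}, and we include its short proof.

\begin{lemma}\label{lem:duality}
The set $\mathcal P$ is a polyhedral cone, and $\langle\xi,\cdot\rangle$ is nonnegative on $\mathcal P$ if and only if $\xi(\mathcal A_+)\subseteq\hat W$. Moreover, if some tree certifies $(\bx,\tau)$, then $\sigma\,\bpsi(\bv)\in\mathcal P$ for all $\sigma\in\mathcal A_+$ and $\bv\in U$.
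\end{lemma}
\begin{proof}
The cone $\mathcal P$ is generated by the maps $\sigma\bone_i$ and $-\sigma\bar\bbb\bone_j$, where $\sigma$ ranges over the polyhedral cone $\mathcal A_+$. Nonnegativity on these generators means that $\xi(\sigma)\geq\bzero$ and $\bar\bbb^T\xi(\sigma)\leq\bzero$. If a tree certifies $(\bx,\tau)$, then \eqref{eq:cert} gives $\bpsi(\bv)^T(1,\bw)\geq0$ on $U\times W$. By Assumption~\ref{ass:dual} and linear duality, each $\bv\in U$ is served by some vector $\by_\bv$. The map $\sigma\by_\bv$ shows that $\sigma\bpsi(\bv)\in\mathcal P$.
\end{proof}

\section{From Many Cells to One Affine Rule}\label{sec:main}
In this section, we state and prove the main result. For $\bu^0\in U$ and $\kappa\geq1$, we say that $U$ is \emph{$\kappa$-symmetric about} $\bu^0$ if $\bu^0-(U-\bu^0)/\kappa\subseteq U$, and we write
\[
U(t)=\bu^0+t(U-\bu^0).
\]
Boxes and two-sided budget sets are $1$-symmetric about their centers.

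\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:dual} hold, and let a partition tree with at most $K$ leaves certify $(\bx,\tau)$.
\begin{enumerate}[label=(\roman*)]
\item If the tree is primal or dual, then there are affine maps $\brho:U\to U$ and $\by(\cdot)$ such that, for every $\bu\in U$,
\[
\by(\bu)\quad\text{serves}\quad \tfrac1\Lambda\bu+\big(1-\tfrac1\Lambda\big)\brho(\bu).
\]
\item If the tree is primal or dual and $U$ is $\kappa$-symmetric, then there is an affine rule on $U\big(1/((1+\kappa)\Lambda)\big)$.
\item If the tree is mixed and $U$ is $1$-symmetric, then there is an affine rule on $U\big(1/(8\Lambda^2)\big)$.
\end{enumerate}
\end{theorem}

In all three parts, the first-stage decision and the cost bound are unchanged. Part (i) requires no symmetry. It is most useful when $\bbc\leq\bzero$, as is the case for uncertain demand in the location-transportation and lot-sizing problems. Let $Z_{\rm aff}$ be the infimum of the costs $\tau$ attained by some $\bx\in X$ with an affine rule on $U$. Let $Z_K$ be the infimum of the costs certified for some $\bx\in X$ by a primal or dual tree with at most $K$ leaves.

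\begin{corollary}\label{cor:cost}
Let $\bbc\leq\bzero$. If a primal or dual tree with at most $K$ leaves certifies $(\bx,\tau)$, then there is an affine rule on $U/\Lambda$. If in addition $\bc=\bzero$ and $X$ is a cone, then
\[
Z_K\leq Z_{\rm aff}\leq\Lambda Z_K .
\]
\end{corollary}
\begin{proof}
Since $\bbc\brho(\bu)\leq\bzero$, the vector $\by(\bu)$ of Theorem~\ref{thm:main}(i) also serves $\bu/\Lambda$. Under the additional conditions, $\Lambda\bx$ and $\Lambda\by(\cdot)$ are feasible on $U$ and cost at most $\Lambda\tau$. The first inequality follows from the tree with a single node.
\end{proof}

The second statement includes the covering model $\bba\bx+\bbb\by\geq\bu$, $\bx\geq\bzero$. For each $\epsilon>0$, \citet{BertsimasGoyal2012} give instances of this model in which $Z_{\rm aff}$ is $\Omega(l^{1/2-\epsilon})$ times the optimal value. On the same instances, every primal or dual tree with $K$ leaves has ratio $\Omega(l^{1/2-\epsilon}/\log^6K)$. Hence even quasi-polynomially many cells do not improve the exponent $1/2$.

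The theorem also bounds the size of a partition before any split is made.

\begin{corollary}\label{cor:size}
Let $U$ be $\kappa$-symmetric, and let $t^*$ be the largest $t\in[0,1]$ for which $(\bx,\tau)$ has an affine rule on $U(t)$. If a primal or dual tree with at most $K$ leaves certifies $(\bx,\tau)$, then
\[
K\geq\tfrac18\exp\Big(\tfrac1{10}\big((1+\kappa)t^*\big)^{-1/6}\Big).
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main}(ii) gives $t^*\geq1/((1+\kappa)(10L)^6)$.
\end{proof}

The value $t^*$ is found by one linear optimization problem, since the condition that $\bu\mapsto\bpsi(\bu^0+t(\bu-\bu^0))$ belongs to $\mathcal P$ is linear in $t$.

The proof of Theorem~\ref{thm:main} has two geometric components. In Section~\ref{sec:section}, we find a cell that is large in all but a few directions. In Section~\ref{sec:steer}, we correct these directions by mixing in fixed scenarios.

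\subsection{A Large Section in One Cell}\label{sec:section}

\begin{theorem}\label{thm:section}
Let $P$ be a polytope, let $\bz$ be an interior point of $P$, and consider a partition tree of $P$ with at most $K$ leaves, whose cells may be empty. Let $\delta=1/(17600L^4)$. Then there are a leaf cell $P_k$, a point $\bz'\in P$, and an affine subspace $E\ni\bz$ of codimension at most $46L^2$ such that
\[
(1-\delta)\bz'+\delta(P\cap E)\subseteq P_k .
\]
\end{theorem}

If all cells were thin, each would have dual multipliers that prove it. We read these multipliers as the transition rates of a Markov chain on the cells. The Poisson equation of the chain then extends the partition to an orthant in $\real^K$, where the coordinates can be randomized independently. We need the following lemma about the orthant, whose proof is given in Appendix~\ref{appx}.

\begin{lemma}\label{lem:orthant}
Let $\bq\in\real^K_+$ satisfy $\bone^T\bq=1$. Let $\bbg^1,\ldots,\bbg^K\in\real^{K\times K}$, and let $\gamma_1,\ldots,\gamma_K$ be nonzero numbers. Suppose that every $\bzeta\in\real^K_+$ satisfies
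\begin{enumerate}[label=(\alph*)]
\item $\bone^T\bbg^k\bzeta\leq\gamma_k\,\bone^T\bzeta$ for all $k$, and
\item $\bbg^k\bzeta\geq\bzero$ for at least one $k$.
\end{enumerate}
Then there are an index $k$, an affine subspace $E'\ni\bq$ of $\real^K$ of codimension at most $23L$, and a vector $\bbeta$ with $\bone^T\bbeta\leq4400L^4\gamma_k$, such that
\[
\bbg^k(\bq-\bzeta)\leq\bbeta\qquad\forall\,\bzeta\in E'\cap\real^K_+ .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:section}]
We may assume that $P$ is full-dimensional and that $\bz=\bzero$. By splitting a leaf into children with identical functions, we may also assume that there are exactly $K$ leaves. In Steps 1--3 the tree has depth one, so that
\[
P_k=\{\bv\in P:h_{kj}(\bv)\geq0\ \ \forall j\},\qquad h_{kj}=f_k-f_j .
\]
For a linear subspace $E$, define
\[
\theta_{kj}(E)=\max_{\bv\in P\cap E}\big(h_{kj}(\bzero)-h_{kj}(\bv)\big)\geq0 .
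\]
Let $\mathcal E$ be the compact set of linear subspaces of codimension at most $23L$. Since $\bzero$ is interior, $P\cap E$ depends continuously on $E$, and so does $\theta_{kj}(E)$. Let $\Gamma=8800L^4=1/(2\delta)$. We claim that there are an index $k$, a point $\bz''\in P/2$, and a random subspace $E\in\mathcal E$ taking finitely many values, such that
\begin{equation}\label{eq:fractional}
\expec\,\theta_{kj}(E)\leq\Gamma h_{kj}(\bz'')\qquad\forall j .
\end{equation}

\emph{Step 1: multipliers.} Suppose that the claim is false. Then for each $k$ the compact convex set
\[
\conv\big\{(\theta_{kj}(E))_j:E\in\mathcal E\big\}-\Gamma\big\{(h_{kj}(\bv))_j:\bv\in P/2\big\}
\]
is disjoint from $-\real^K_+$. Strict separation gives numbers $\mu_{kj}\geq0$ and $\gamma_k$ such that
\begin{equation}\label{eq:witness}
\max_{\bv\in P/2}\sum_j\mu_{kj}h_{kj}(\bv)<\gamma_k<\frac1\Gamma\min_{E\in\mathcal E}\sum_j\mu_{kj}\theta_{kj}(E).
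\end{equation}
After a small perturbation, all $\mu_{kj}$ are positive and all $\gamma_k$ are nonzero.

\emph{Step 2: extension to the orthant.} Define the operator $\mathcal L$ on $\real^K$ by $(\mathcal L V)_k=\sum_j\mu_{kj}(V_k-V_j)$. Up to sign, it is the generator of an irreducible Markov chain. Its kernel therefore consists of the constant vectors, and its range is the orthogonal complement of the stationary distribution $\bpi>\bzero$. Let
\[
n_k(\bv)=\gamma_k-\sum_j\mu_{kj}h_{kj}(\bv),\qquad \bar\gamma=\sum_k\pi_k\gamma_k .
\]
The sum in $n_k(\bv)$ equals $(\mathcal LV)_k$ for $V=(f_j(\bv))_j$. Hence $\sum_k\pi_kn_k(\bv)=\bar\gamma$ for all $\bv$. By \eqref{eq:witness}, each $n_k$ is positive on $P/2$. It follows that $\bar\gamma>0$, and that the affine map
\[
\iota(\bv)=\big(\pi_kn_k(\bv)/\bar\gamma\big)_k
\]
sends $P/2$ into the unit simplex. For any $\bzeta\in\real^K$, the Poisson equation
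\[
(\mathcal LV)_k=\gamma_k\,\bone^T\bzeta-\bar\gamma\,\zeta_k/\pi_k,\qquad k=1,\ldots,K,
\]
has a right-hand side orthogonal to $\bpi$. It thus has a solution $V$, which is unique up to an additive constant, and we can define matrices $\bbg^k$ by
\[
(\bbg^k\bzeta)_j=\mu_{kj}(V_k-V_j).
\]
Condition (a) of Lemma~\ref{lem:orthant} follows from the Poisson equation. Condition (b) holds for an index $k$ that maximizes $V_k$. For $\bzeta=\iota(\bv)$, the vector $V=(f_j(\bv))_j$ solves the equation, and so $(\bbg^k\iota(\bv))_j=\mu_{kj}h_{kj}(\bv)$.

We apply Lemma~\ref{lem:orthant} with $\bq=\iota(\bzero)$ to obtain $k$, $E'$ and $\bbeta$. The subspace $E=\iota^{-1}(E')$ belongs to $\mathcal E$. If $\bv\in P\cap E$, then $\iota(\bv/2)\in E'\cap\real^K_+$, and therefore
\[
\mu_{kj}\big(h_{kj}(\bzero)-h_{kj}(\bv)\big)=2\big(\bbg^k(\bq-\iota(\bv/2))\big)_j\leq2\beta_j .
\]
Thus $\sum_j\mu_{kj}\theta_{kj}(E)\leq\Gamma\gamma_k$. This contradicts \eqref{eq:witness} and proves \eqref{eq:fractional}.

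\emph{Step 3: a single subspace.} By \eqref{eq:fractional} and Markov's inequality, for each $j$ the bound $\theta_{kj}(E)\leq2\Gamma h_{kj}(\bz'')$ holds with probability at least $1/2$. Draw $\lceil\log_2K\rceil\leq2L$ independent copies of $E$. With positive probability, each of the $K-1$ indices $j\neq k$ satisfies its bound for at least one copy. Fix such an outcome, and now let $E$ denote the intersection of the copies. Its codimension is at most $46L^2$, and for $\bv\in P\cap E$ we have
\[
h_{kj}(\bz''+\delta\bv)\geq h_{kj}(\bz'')-\delta\,\theta_{kj}(E)\geq0\qquad\forall j .
\]
Taking $\bz'=\bz''/(1-\delta)\in P$ proves the theorem for depth one.

\emph{Step 4: general trees.} We use the approximation of \citet[Lemma 3.5]{Akopyan2012}. For a leaf $k$ whose path from the root is $p_1,p_2,\ldots$, let $f_k^\epsilon=\sum_i\epsilon^if_{p_i}$. The depth-one case, applied to these $K$ functions, gives $k_\epsilon$, $\bz'_\epsilon$ and $E_\epsilon$. Along a sequence $\epsilon\downarrow0$ we have $k_\epsilon=k$, $\bz'_\epsilon\to\bz'$ and $E_\epsilon\to E$. Each point $\bv$ of $(1-\delta)\bz'+\delta(P\cap E)$ is then a limit of points $\bv_\epsilon\in P$ at which $f_k^\epsilon\geq f_j^\epsilon$ for all $j$. Let $p'$ be a sibling of $p_i$, and let $j$ be a leaf of the subtree rooted at $p'$. Then
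\[
0\leq\epsilon^{-i}\big(f_k^\epsilon(\bv_\epsilon)-f_j^\epsilon(\bv_\epsilon)\big)\longrightarrow f_{p_i}(\bv)-f_{p'}(\bv),
\]
and hence $\bv\in P_k$.
\end{proof}

\subsection{Steering a Polytope into a Cell}\label{sec:steer}
A section of a polytope need not be the image of a well-behaved projection. We can nevertheless reach it by averaging each point with fixed points, using weights that are affine functions.

\begin{lemma}\label{lem:steer}
Let $P$ be a polytope with interior point $\bz$, and let $E\ni\bz$ be an affine subspace of codimension $s$. Let $\bz'\in P$ and $0<\delta\leq1$. Then there are finitely many points $\bv_i\in P$ and affine functions $\sigma_i$, nonnegative on $P$, such that $1+\sum_i\sigma_i(\bz)=(s+1)/\delta$ and
\[
\frac{\bu+\sum_i\sigma_i(\bu)\bv_i}{1+\sum_i\sigma_i(\bu)}\in(1-\delta)\bz'+\delta(P\cap E)\qquad\forall\,\bu\in P .
\]
\end{lemma}
\begin{proof}
Assume that $P$ is full-dimensional and $\bz=\bzero$. We first treat $\delta=1$, where the case $s=0$ is trivial. Write $E=\ker\bbh$, with $\bbh$ onto $\real^s$. The polytope $Y=\bbh P$ has $\bzero$ in its interior. Let $\bs_i=\bbh\bv_i$, with $\bv_i\in P$, be its vertices. The polar $Y^\circ$ has facets $\Phi_i=\{\bphi\in Y^\circ:\bphi^T\bs_i=1\}$. Let $\bphi_i$ be the centroid of $\Phi_i$, and let
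\[
c_i=\frac{\mathrm{vol}_{s-1}(\Phi_i)}{\norm{\bs_i}_2\,\mathrm{vol}_s(Y^\circ)} .
\]
The divergence theorem on $Y^\circ$, applied to constant and to linear vector fields, gives the classical identities
\[
\sum_ic_i\bs_i=\bzero,\qquad\sum_ic_i\bs_i\bphi_i^T=\bbi .
\]
Taking traces gives $\sum_ic_i=s$. The functions $\sigma_i(\bu)=c_i(1-\bphi_i^T\bbh\bu)$ are nonnegative on $P$, and they satisfy $\sum_i\sigma_i(\bu)\bs_i=-\bbh\bu$. The convex combination in the statement therefore lies in $P\cap E$.

For $\delta<1$, we add the point $\bz'$ with the function $(1/\delta-1)(1+\sum_i\sigma_i)$.
\end{proof}

For the parameters of Theorem~\ref{thm:section}, we have $(s+1)/\delta\leq47\cdot17600\,L^6\leq\Lambda$.

\subsection{Proof of Theorem~\ref{thm:main}}
A \emph{correction} $R$ is a finite family of pairs $(\sigma_i,\bv_i)\in\mathcal A_+\times U$. We define
\[
|R|=\sum_i\sigma_i\in\mathcal A_+,\qquad T_R\alpha=\alpha+\sum_i\alpha(\bv_i)\,\sigma_i\quad(\alpha\in\mathcal A),
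\]
and let $T_R$ act componentwise on $\mathcal A^{r+1}$. Expanding each $\bv_i$ in the vertices of $U$ changes neither $|R|$ nor $T_R$. We may therefore index corrections by the vertices, so that they form a polyhedral cone. Since $\bpsi$ is affine,
\begin{equation}\label{eq:mix}
(T_R\bpsi)(\bu)=\big(1+|R|(\bu)\big)\;\bpsi\!\left(\frac{\bu+\sum_i\sigma_i(\bu)\bv_i}{1+|R|(\bu)}\right).
\end{equation}
We call $R$ \emph{good} if $T_R\bpsi\in\mathcal P$. The good corrections form a polyhedron. By Lemma~\ref{lem:duality}, adding any pair to a good correction keeps it good.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: a good correction that is small at one point.} If the tree is primal or dual, let $\bz$ be any interior point of $U$ and let $M=\Lambda-1$. In case (iii), let $\bz=\bu^0$ and $M=2\Lambda(\Lambda-1)$. We show that some good correction satisfies $|R|(\bz)\leq M$.

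Suppose not. The set $\{T_R\bpsi:|R|(\bz)\leq M\}$ is convex and disjoint from $\mathcal P$. It is compact because $\bz$ is interior. By strict separation and Lemma~\ref{lem:duality}, there is a linear map $\xi$ such that
\begin{equation}\label{eq:sep}
\xi(\mathcal A_+)\subseteq\hat W,\qquad\langle\xi,T_R\bpsi\rangle<0\quad\text{whenever }|R|(\bz)\leq M .
\end{equation}
The set $U^*=\{\alpha\in\mathcal A_+:\alpha(\bz)=1\}$ is a polytope that generates $\mathcal A_+$, and the constant function $1$ is in its interior. We use $\xi$ to pull the tree back to $U\times U^*$. Node functions of $\bu$ are kept, and each node function $\bw\mapsto\mathbf f^T(1,\bw)$ is replaced by $\alpha\mapsto\mathbf f^T\xi(\alpha)$. The leaf cells of the new tree are products $U_k\times U_k^*$, with $\xi(U_k^*)\subseteq\hat W_k$.

Apply Theorem~\ref{thm:section} to $U\times U^*$ and the point $(\bz,1)$. We obtain a leaf $k$, a point $(\bz',\alpha')$ and a subspace $E$. The subspaces $E_1=\{\bu:(\bu,1)\in E\}$ and $E_2=\{\alpha:(\bz,\alpha)\in E\}$ have codimension at most $46L^2$, and
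\[
(1-\delta)\bz'+\delta(U\cap E_1)\subseteq U_k,\qquad(1-\delta)\alpha'+\delta(U^*\cap E_2)\subseteq U_k^* .
\]
Lemma~\ref{lem:steer}, applied to $U$, gives a correction $R_1$ with $|R_1|(\bz)\leq\Lambda-1$ such that
\begin{equation}\label{eq:R1}
T_{R_1}\alpha\in\mathcal A_+\quad\text{whenever }\alpha\geq0\text{ on }U_k .
\end{equation}
Applied to $U^*$, it gives points $\alpha_i\in U^*$ and nonnegative affine functions $\ell_i$ on $U^*$ with $\sum_i\ell_i(1)\leq\Lambda-1$. Each $\ell_i$ extends to a linear functional that is nonnegative on $\mathcal A_+$. By conic duality, $\ell_i(\alpha)=\ell_i(1)\,\alpha(\bv_i)$ for some $\bv_i\in U$. Let $R_2$ consist of the pairs $(\ell_i(1)\alpha_i,\bv_i)$. Then $|R_2|(\bz)\leq\Lambda-1$. For $\alpha\in U^*$, the function $T_{R_2}\alpha=\alpha+\sum_i\ell_i(\alpha)\alpha_i$ is a positive multiple of a point of $U_k^*$. Hence
\begin{equation}\label{eq:R2}
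\xi(T_{R_2}\alpha)\in\hat W_k\quad\text{whenever }\alpha\in\mathcal A_+ .
\end{equation}

For a primal tree, where $W_k=W$, take $R=R_1$. For a dual tree, where $U_k=U$, take $R=R_2$. For a mixed tree, let $R$ consist of the pairs of $R_2$ and the pairs $(T_{R_2}\sigma,\bv)$ with $(\sigma,\bv)\in R_1$, so that $T_R=T_{R_2}T_{R_1}$. In this last case, symmetry gives $\sigma\leq2\sigma(\bz)$ on $U$ for all $\sigma\in\mathcal A_+$, and so $|R|(\bz)\leq2(\Lambda-1)+2(\Lambda-1)^2=M$.

In all three cases $|R|(\bz)\leq M$. Moreover, \eqref{eq:sep}--\eqref{eq:R2} show that $\xi(T_R\alpha)\in\hat W_k$ whenever $\alpha\geq0$ on $U_k$. The certificate \eqref{eq:cert} of leaf $k$ now gives
\[
\langle\xi,T_R\bpsi\rangle=\sum_t\bbeta_t^T\,\xi(T_R\alpha_t)\geq0,
\]
which contradicts \eqref{eq:sep}.

\emph{Step 2: part (i).} Minimizing $\max_{\bu\in U}|R|(\bu)$ over good corrections is a feasible and bounded linear optimization problem. By linear duality, its value equals the minimum of $|R|(\bz)$ over good corrections, for some $\bz\in U$. Let $\bz^0$ be an interior point, and let $\bz^\epsilon=(1-\epsilon)\bz+\epsilon\bz^0$. Every correction satisfies $(1-\epsilon)|R|(\bz)\leq|R|(\bz^\epsilon)$. Applying Step 1 at $\bz^\epsilon$ and letting $\epsilon\downarrow0$ shows that the value is at most $\Lambda-1$.

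To an optimal $R$ we add the pair $(\Lambda-1-|R|,\bv)$, for an arbitrary $\bv\in U$. This gives a good correction with $|R|\equiv\Lambda-1$. Let $\brho(\bu)=\sum_i\sigma_i(\bu)\bv_i/(\Lambda-1)\in U$. By \eqref{eq:mix}, the map $\bu\mapsto\bpsi\big(\tfrac1\Lambda\bu+(1-\tfrac1\Lambda)\brho(\bu)\big)$ belongs to $\mathcal P$, which is (i).

\emph{Step 3: parts (ii) and (iii).} Translate so that $\bu^0=\bzero$. Suppose that $R$ is good and that $|R|$ is a constant $M'$. For each pair $(\sigma_i,\bv_i)$ of $R$, add the pair $(\kappa\sigma_i,-\bv_i/\kappa)$. The new correction is good, and its points cancel in \eqref{eq:mix}. Thus $\bu\mapsto\bpsi(\bu/\Lambda')$ belongs to $\mathcal P$, where $\Lambda'=1+(1+\kappa)M'$. Equivalently, there is an affine rule on $U(1/\Lambda')$.

For (ii), Step 2 provides $M'=\Lambda-1$, so that $\Lambda'\leq(1+\kappa)\Lambda$. For (iii), Step 1 and symmetry provide a good correction with $|R|\leq4\Lambda(\Lambda-1)$ on $U$. Adding one pair makes $|R|$ equal to this constant, and then $\Lambda'\leq8\Lambda^2$.
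\end{proof}

\begin{remark}
Shallow trees admit a much smaller factor. Suppose that all splits are hyperplane splits and that the depth is $h\geq1$. The point $\bz$ lies in a leaf cell, and this cell contains the section through $\bz$ on which its at most $h$ defining functions are constant. We may then replace Theorem~\ref{thm:section} by this observation, with $\delta=1$ and codimension at most $h$. Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:cost} hold for such trees with $\Lambda=h+1$. Theorem~\ref{thm:section} is needed for the long chains of DBC and the many-way splits of AMIO, where a cell may have as many as $K-1$ defining inequalities.
\end{remark}

\section{Examples}\label{sec:examples}
In this section, we apply Theorem~\ref{thm:main} to an explicit problem and examine how far it can be improved. The examples have no first-stage variables, and their uncertainty sets are symmetric about the origin. Translating $U$, writing equations as pairs of inequalities, and splitting free variables brings each of them to the form \eqref{eq:problem}.

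\subsection{A Feasibility Problem with a Large Affine Gap}
Let $l$ be a power of two, let $\bbh$ be an $l\times l$ Hadamard matrix, and let $U=[-1,1]^l$. For $\gamma\geq1$, consider the constraints
\[
\by\geq\bbh\bu,\qquad\by\geq-\bbh\bu,\qquad\bone^T\by\leq\gamma\,l^{3/2},
\]
with zero cost. The problem is feasible, because $\norm{\bbh\bu}_1\leq\sqrt l\norm{\bbh\bu}_2\leq l^{3/2}$ on $U$. If $\bh_i$ is the $i$th row of $\bbh$, an affine rule on $U(t)$ satisfies
\[
y_i(\bzero)=\tfrac12\big(y_i(t\bh_i)+y_i(-t\bh_i)\big)\geq tl .
\]
Hence $t^*\leq\gamma/\sqrt l$. By Corollary~\ref{cor:size}, a primal or dual tree needs $\exp(\Omega(l^{1/12}))$ cells to verify feasibility when $\gamma$ is constant. It still needs $\exp(\Omega(l^{\epsilon/6}))$ cells when $\gamma=l^{1/2-\epsilon}$, although the problem is then feasible on a box that is $l^{1/2-\epsilon}$ times larger. This applies to DBC under any choice of interior points and bases.

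\subsection{A Logarithmic Gain on Each Side}
For the primal side, we use a standard example (see, e.g., \citealp[Example 2]{Leclere2026}). Let $U$ be the unit $\ell_1$-ball, with constraints $\by\geq\pm\bu$, cost $\bone^T\by$, and $\tau=1$. The rule $\by=|\bu|$ is affine on each of the $K=2^l$ orthants. An affine rule on $U(t)$ has $y_i(\bzero)\geq t$ for all $i$, and so $t^*\leq1/l$.

For the dual side, let $U=[-1,1]^l$ and $\tau=1$. There is a variable $y_\bs\geq0$ of unit cost for each $\bs\in\{-1,1\}^l$, and the constraint is $\sum_\bs y_\bs\bs=\bu$. The multiplier $\bw$ of this equation ranges over the unit $\ell_1$-ball. On the orthant with sign vector $\bs$, the identity
\[
1-\bu^T\bw=(1-\bs^T\bw)+\sum_i(1-s_iu_i)(s_iw_i)
\]
is a certificate. Thus a dual tree with $K=2^l$ leaves certifies $\tau=1$. An affine rule $y_\bs(\bu)=y_\bs(\bzero)+\bg_\bs^T\bu$ on $U(t)$, $t>0$, satisfies $\sum_\bs\bs\bg_\bs^T=\bbi$ and $y_\bs(-t\bs)\geq0$. Therefore $tl=t\sum_\bs\bg_\bs^T\bs\leq\sum_\bs y_\bs(\bzero)\leq1$.

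In both examples $t^*\leq1/\log_2K$. Hence, on either side, $\Lambda$ cannot be replaced in Theorem~\ref{thm:main}(ii) by any factor below $\frac12\log_2K$.

\subsection{A Linear Gain for Overlapping Regions}
Let $l\geq K^2$ be a power of four. There are $l/2+1$ orthogonal $l\times l$ matrices $\bbo_k$ such that all entries of $\bbo_k\bbo_j^T$ are $\pm l^{-1/2}$ for $k\neq j$ \citep{Calderbank1997}. Take $K$ of them, let $U=\{\bu:\sum_k\norm{\bbo_k\bu}_\infty\leq1\}$, and consider the constraints
\[
\sum_k\by^k=\bu,\qquad\norm{\bbo_k\by^k}_\infty\leq\eta_k\ \ \forall k,\qquad\sum_k\eta_k\leq1/K .
\]
The $K$ polytopes $\{\bu\in U:\norm{\bbo_k\bu}_\infty\leq1/K\}$ cover $U$. On the $k$th of them, setting $\by^k=\bu$, $\eta_k=1/K$, and all other variables to zero is an affine rule.

Now consider a single affine rule on $U(t)$, $t>0$, and let $\bbt_k$ be the linear part of $\by^k(\cdot)$. Then $\sum_k\bbt_k=\bbi$. Each row $\bo$ of $\bbo_k$ satisfies $\sum_j\norm{\bbo_j\bo}_\infty\leq2$, so that $\pm t\bo/2\in U(t)$. Adding the constraints at these two points gives $t\,\bo^T\bbt_k\bo\leq2\eta_k(\bzero)$. Summing over the rows and over $k$ gives $tl\leq2l/K$. Thus $t^*\leq2/K$, and Theorem~\ref{thm:main} has no polylogarithmic counterpart for coverings.

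\section{Conclusions}
We showed that a primal or dual partition tree with $K$ leaves gains at most a polylogarithmic factor in $K$ over a single affine rule, on every two-stage adaptive linear problem. The bound is asymptotic, and it leaves room for the moderate improvements that partitioning achieves in practice. However, when affine rules lose a polynomial factor, no choice of hyperplane or Voronoi splits recovers it with quasi-polynomially many cells. A scalable exact feasibility oracle must then use certificates of a different kind.

Three questions remain open. The correct power of $\log K$ lies between $1$ and $6$. We do not know whether Theorem~\ref{thm:section} holds for convex partitions that do not arise from a tree. Finally, our bound for mixed trees requires a symmetric uncertainty set.

\appendix
\section{Proof of Lemma~\ref{lem:orthant}}\label{appx}
The proof draws a heavy-tailed random point of the orthant and studies a cone that contains it with probability at least $1/(2K)$. It adapts three known devices. The heavy-tailed scaling is that of precision sampling \citep{Andoni2011}. Step 1 is an inverse Littlewood--Offord argument in the spirit of \citet{TaoVu2009}. Step 2 conditions on a maximal set of coordinates, as in \citet{Goos2016}.

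\begin{proof}
All norms and distances in this proof are in $\ell_1$. Note that $L>2$ and $e^{-L}=1/(8K)$. Let
\[
p_i=\tfrac12(q_i+1/K)\in[1/(2K),3/4],
\]
so that $\sum_ip_i=1$ and $q_i\leq2p_i$. Let $\varepsilon_i$ and $\eta_i$, $i=1,\ldots,K$, be independent random variables, where $\varepsilon_i$ is uniform on $\{0,1\}$, and $\eta_i\in[p_i,1]$ satisfies
\[
\prob(\eta_i\geq t)=\min\{1,p_i/t\},\qquad0<t\leq1 .
\]
Set $\zeta_i=\varepsilon_i\eta_i$. Then $\expec\,\zeta_i=\frac12p_i(1+\ln(1/p_i))\leq Lp_i/2$, and hence $\prob(\bone^T\bzeta\leq L)\geq1/2$.

By (a), a nonzero $\bzeta\geq\bzero$ can satisfy $\bbg^k\bzeta\geq\bzero$ only if $\gamma_k>0$. By (b), there is therefore an index $k$ with $\gamma_k>0$ such that the event
\[
\Omega=\{\bone^T\bzeta\leq L,\ \bbg^k\bzeta\geq\bzero\}
\]
has probability at least $1/(2K)$. After scaling, we may assume that $\gamma_k=1$. We write $\bbg=\bbg^k$ and denote its columns by $\bg_i$. By (a),
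\begin{equation}\label{eq:omega}
\bbg\bzeta\geq\bzero\quad\text{and}\quad\norm{\bbg\bzeta}\leq L\qquad\text{on }\Omega .
\end{equation}

\emph{Step 1: the columns are close to a subspace of low dimension.} Let $F_0=\{\bzero\}$, and reveal $\eta_1,\ldots,\eta_K$ in order. Call $i$ \emph{new} if $\eta_i\,\dist(\bg_i,F_{i-1})\geq3L$. Set $F_i=F_{i-1}+\real\bg_i$ if $i$ is new, and $F_i=F_{i-1}$ otherwise. Let $N$ be the number of new indices, and let $\omega_i$ be the probability that $i$ is new given $\eta_1,\ldots,\eta_{i-1}$.

Fix all the $\eta_i$, and fix $\varepsilon_i$ for the indices that are not new. Two different choices of the remaining $\varepsilon_i$ give vectors $\bbg\bzeta$ at distance at least $3L$, as is seen from the last index at which the choices differ. By \eqref{eq:omega}, at most one of the $2^N$ choices lies in $\Omega$. Thus
\[
\expec\,2^{-N}\geq\prob(\Omega)\geq1/(2K).
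\]
On the other hand, $1-\omega_i/2\leq e^{-\omega_i/2}$, and successive conditioning gives
\[
\expec\Big[2^{-N}\exp\Big(\tfrac12\sum_i\omega_i\Big)\Big]\leq1 .
\]
The outcomes with $\sum_i\omega_i>2L$ therefore contribute at most $e^{-L}=1/(8K)$ to $\expec\,2^{-N}$. The same is true of the outcomes with $N>2L$. Hence some outcome satisfies both $N\leq2L$ and $\sum_i\omega_i\leq2L$.

For this outcome, let $F'$ be spanned by $F_K$ and the columns $\bg_i$ with $\omega_i=1$. Then $\dim F'\leq4L$. Let $\Delta_i=\dist(\bg_i,F')$. If $\Delta_i\geq3L$, then $1>\omega_i\geq\min\{1,p_i\Delta_i/(3L)\}$, and so $p_i\Delta_i\leq3L\omega_i$. It follows that
\begin{equation}\label{eq:lowrank}
\sum_ip_i\,\dist(\bg_i,F')\leq3L+6L^2\leq8L^2 .
\end{equation}
From here on, $F'$ is a fixed subspace.

\emph{Step 2: conditioning.} For $t\in[p_i,1]$, the event $B_i(t)=\{\zeta_i\geq t\}$ has probability $p_i/(2t)$. Among all events $B=\bigcap_{i\in I}B_i(s_i)$, including the one with $I=\emptyset$, choose one that maximizes $2^{-|I|}\prob(\Omega\mid B)$. The maximum is attained, since $\zeta_i$ has no atom in $[p_i,1)$ and the probabilities are thus continuous in the thresholds. Comparison with $I=\emptyset$ shows that
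\[
\prob(\Omega\mid B)\geq1/(2K),\qquad|I|\leq\log_2(2K)\leq2L .
\]
Let $\tilde\prob$ and $\tilde\expec$ denote probability and expectation given $\Omega\cap B$. By maximality and Bayes' rule, distinct indices $i,j\notin I$ satisfy
\begin{equation}\label{eq:pairs}
\tilde\prob\big(B_i(t)\cap B_j(t')\big)\leq4\,\prob(B_i(t))\,\prob(B_j(t'))
\end{equation}
for all $t\in[p_i,1]$ and $t'\in[p_j,1]$.

For $i\notin I$, let $t_i$ be the largest $t\in[p_i,1]$ such that
\begin{equation}\label{eq:typical}
\tilde\prob(B_i(t))\geq\tfrac14\,\prob(B_i(t)).
\end{equation}
Let $I'$ be the set of $i\notin I$ for which no such $t$ exists, and put $t_i=p_i$ for $i\in I'$. Let $J=\{i\notin I:t_i<1\}$, which contains $I'$. For $i\in J$, the definition of $t_i$ and continuity give $\tilde\prob(B_i(t_i))\leq\frac14\prob(B_i(t_i))$.

Let $Q$ be the number of events $B_i(t_i)$, $i\in J$, that occur. Given $B$, it is a sum of independent indicators with mean $\bar Q=\sum_{i\in J}p_i/(2t_i)$. Since $\tilde\expec\,Q\leq\bar Q/4$, we have $\tilde\prob(Q\leq\bar Q/2)\geq1/2$. The Chernoff bound now gives
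\[
e^{-\bar Q/8}\geq\prob(Q\leq\bar Q/2\mid B)\geq\tfrac12\,\prob(\Omega\mid B)\geq1/(4K).
\]
Hence $\bar Q\leq8L$, and consequently
\begin{equation}\label{eq:weights}
|I'|\leq16L,\qquad\sum_{i\notin I}p_i/t_i\leq1+16L\leq17L .
\end{equation}

\emph{Step 3: a common lower bound for the columns.} Let $F$ be spanned by $F'$ and the columns $\bg_i$ with $i\in I\cup I'$. Then $\dim F\leq22L$. Let $\bar\bg_i$ be a vector of least norm in $\bg_i+F$, so that $\bar\bg_i=\bzero$ for $i\in I\cup I'$. By \eqref{eq:lowrank}, the vector $\bchi=\sum_ip_i|\bar\bg_i|$ satisfies $\norm{\bchi}\leq8L^2$.

For $i\notin I\cup I'$, let $\bzeta^i=\tilde\expec[\bzeta\mid B_i(t_i)]$. Then $\zeta^i_i\geq t_i$. By \eqref{eq:omega} and convexity, $\bbg\bzeta^i\geq\bzero$ and $\norm{\bbg\bzeta^i}\leq L$. For $j\notin I\cup\{i\}$, inequalities \eqref{eq:pairs} and \eqref{eq:typical} give
\[
\tilde\prob\big(\zeta_j\geq t'\mid B_i(t_i)\big)\leq16\,\prob(\zeta_j\geq t').
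\]
This holds for all $t'\in(0,1]$, because $\zeta_j$ takes no value in $(0,p_j)$. Integrating over $t'$ gives $\zeta^i_j\leq8Lp_j$, and hence $\sum_{j\neq i}\zeta^i_j|\bar\bg_j|\leq8L\bchi$. Define
\[
\bh_i=\frac1{\zeta^i_i}\Big(\bbg\bzeta^i-\sum_{j\neq i}\zeta^i_j\,\bar\bg_j\Big),\qquad\nu_i=\frac1{t_i} .
\]
For $i\in I\cup I'$, put $\bh_i=\bzero$ and $\nu_i=0$. Then every index $i$ satisfies
\begin{equation}\label{eq:columns}
\bg_i-\bh_i\in F,\qquad\bh_i\geq-8L\nu_i\bchi,\qquad\norm{\bh_i}\leq(L+64L^3)\nu_i\leq65L^3\nu_i .
\end{equation}

\emph{Step 4: the subspace.} Let $\bbh$ be the matrix with columns $\bh_i$, and let
\[
E'=\big\{\bzeta\in\real^K:(\bbg-\bbh)(\bzeta-\bq)=\bzero,\ \ \bnu^T(\bzeta-\bq)=0\big\}.
\]
By \eqref{eq:columns}, the codimension of $E'$ is at most $22L+1\leq23L$. For $\bzeta\in E'\cap\real^K_+$ we obtain
\[
\bbg(\bq-\bzeta)=\bbh\bq-\bbh\bzeta\leq\sum_iq_i|\bh_i|+8L(\bnu^T\bq)\bchi=:\bbeta .
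\]
Finally, \eqref{eq:weights} gives $\bnu^T\bq\leq34L$. Therefore
\[
\bone^T\bbeta\leq(65L^3+64L^3)\cdot34L\leq4400L^4 .\qedhere
\]
\end{proof}

\end{document}
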